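# A LOGARITHMIC RANK THRESHOLD FOR IMPORTANCE SAMPLING OF HIGHLY CORRELATED CREDIT PORTFOLIOS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the probability of at least one default among $n$ obligors under a Gaussian copula. The importance sampler of Blanchet, Liu, and Yang (2010) controls one linear combination of the factors and leaves the remaining randomness untouched. We allow any mixture of measures that control $k$ combinations, with arbitrary mean shifts. Put $\ell=\log(16+k/\log n)$. We show that the smallest relative second moment in this class, for the worst portfolio, lies between $cn^{c/\ell}$ and $Cn^{C(\log\ell)^{10}/\ell}$. In particular, it is $n^{o(1)}$ if and only if $k/\log n\to\infty$. For Hölder random fields with an unrestricted number of factors, the corresponding threshold at level $u$ is $k\asymp\log u$. The upper bound is an existence result. It rests on a dimension-free variance inequality for gradients of convex functions.

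## 1 INTRODUCTION

### 1.1 Sampling rare defaults by controlling a few factors

Let $X=(X_1,\dots,X_n)$ be a Gaussian vector, and say that obligor $i$ defaults when $X_i>u$. The quantity to be estimated is

$$w=P(B),\qquad B=\{\max_iX_i>u\}.$$

To accommodate large and highly correlated portfolios, Blanchet, Liu, and Yang (2010) embed $X$ in a continuous Gaussian field $f$ on a compact set $T\subset\mathbb R^d$ such that, for some $\beta\in(0,1]$,

$$E(f(s)-f(t))^2\le\kappa|s-t|^{2\beta}.\tag{1}$$

Their sampler picks a random obligor, forces its latent variable above $u-a/u$, and completes the field from the nominal conditional law. For fields with finitely many factors, they bound the second moment of the estimator by $O(u^{4d/\beta})w^2$.

One may try to remove the polynomial factor by choosing the obligor or the level differently, by conditioning on several obligors, or by shifting the factors. All of these are *rank-$k$ changes of measure* (Definition 2), and the original sampler has rank one. Let $V(n,k)$ be the smallest relative second moment attainable at rank $k$ for the worst portfolio of size $n$. We prove that, for all $n\ge2$ and $k\ge1$,

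$$c\,n^{c/\ell}\le V(n,k)\le C\,n^{C(\log\ell)^{10}/\ell},\qquad \ell=\log\Big(16+\frac{k}{\log n}\Big).\tag{2}$$

Thus a polynomial loss is unavoidable at rank $O(\log n)$, and it disappears at any rank of larger order. We also construct one field satisfying (1) on which every sampler of bounded rank loses a factor $u^{cd/\beta}$ along a sequence of levels. Under (1) alone, therefore, no such sampler improves the exponent $4d/\beta$ by more than an absolute factor.

The scope of these results is as follows. With $m$ factors, rank $m$ gives zero variance, so the examples necessarily use a growing number of factors. The lower bound concerns this class of samplers, not all algorithms. The measure in the upper bound conditions on linear combinations that need not be individual obligors, and we make no claim about its running time. We do not know whether the factor $(\log\ell)^{10}$ can be removed.

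Conditioning on a randomly chosen event goes back to Karp and Luby (1983). Owen, Maximov, and Chertkov (2019) bound its relative second moment by $(n+2+n^{-1})/4$. Adler, Blanchet, and Liu (2012) prove polynomial bounds for Hölder fields and strong efficiency for smooth homogeneous ones. Li and Liu (2015) prove strong efficiency under further hypotheses that include a regularly varying local expansion of the correlation. Mixtures of mean shifts are used for credit portfolios by Glasserman, Kang, and Shahabuddin (2008). In a related direction, Eldan (2018) approximates measures of low complexity by mixtures of shifted Gaussians in transportation distance, which does not control likelihood ratios. We know of no published counterpart of either side of (2).

Our core lemma is a basis-free analogue, for convex functions, of the influence inequality of Talagrand (1994). De, Nadimpalli, and Servedio (2021) prove influence inequalities and sharp thresholds for symmetric convex sets. Here we need a statement for nonsymmetric sets of arbitrarily small measure. The proof uses a controlled diffusion in the manner of Eldan (2013). The idea of permuting the indices of a third-derivative tensor according to the size of the eigenvalues comes from that literature; see Guan (2024). Revealing coordinates until the remaining problem is regular is familiar from decision-tree regularity lemmas (Diakonikolas et al. 2009).

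Section 2 gives the definitions and the known results we use. Sections 3 and 4 prove the two sides of (2). Section 5 treats random fields.

## 2 PROBLEM SETTING AND PRELIMINARIES

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\gamma$ for the standard Gaussian measure on the Euclidean space at hand, $Z$ for a vector with this law, and $\phi,\bar\Phi$ for the univariate density and tail. The variance of a random vector is the trace of its covariance. Throughout, $\ell$ is as in (2).

### 2.1 Performance measure and the class of samplers

**Definition 1.** *For a probability measure $Q$, let $\hat w$ be the density of $P(\cdot\cap B)$ with respect to $Q$. The relative second moment is $R(Q)=E^Q\hat w^2/w^2$, with $R(Q)=\infty$ if the density does not exist.*

**Definition 2.** *Consider a Gaussian vector or field with covariance $\Sigma$. A rank-$k$ change of measure is a mixture of Gaussian laws, each with an arbitrary mean and a covariance $\Sigma-\Delta$, where $\Delta\succeq0$ has rank at most $k$ and may vary between components.*

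The mixing law is unrestricted. It may depend on the portfolio and on $u$, and it may select the controlled combinations adaptively. We set $V(n,k)=\sup\inf_QR(Q)$, where $Q$ ranges over rank-$k$ measures and the supremum is over all means, covariances, and levels with $w>0$.

The Karp–Luby measure has density proportional to the number of defaults. It has rank one and satisfies $\hat w\le nw$, so $V(n,k)\le n$. In the other direction, $R(Q)\ge1$, and the Cauchy–Schwarz inequality gives, for every event $\mathcal A$,

$$R(Q)\ge P(\mathcal A\mid B)^2/Q(\mathcal A).\tag{3}$$

### 2.2 Useful existing results

**Lemma 1.**

*(a) (Talagrand 1996.) Every probability measure $\mu$ has a coupling $Y\sim\mu$, $Z\sim\gamma$ with $E|Y-Z|^2\le2\,\mathrm{KL}(\mu\|\gamma)$.*

*(b) (Borell 1975.) If a Borel set has Gaussian measure $1-\bar\Phi(b)$, its closed $r$-neighborhood has measure at least $1-\bar\Phi(b+r)$.*

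*(c) (Prékopa 1973.) Marginals of log-concave functions are log-concave.*

*(d) (Lieb 1973.) The function $\mathcal Q(S,Y)=\int_0^\infty\operatorname{tr}[Y(S+rI)^{-1}Y(S+rI)^{-1}]\,dr$ is jointly convex in positive definite $S$ and symmetric $Y$.*

We also use the elementary facts that $\bar\Phi(x)e^{x^2/2}$ is decreasing and $-1\le(\log\bar\Phi)''\le0$.

## 3 A LOWER BOUND FOR RANK-$k$ CHANGES OF MEASURE

### 3.1 A test function on one block of factors

Among many independent factors, a low-rank sampler can add large absolute values, but it cannot suppress those that occur by chance. The following statistic detects this. For $y\in\mathbb R^M$, put $\Gamma_i=2M\bar\Phi(|y_i|)$, $N_s=\#\{i:\Gamma_i\le s\}$, and

$$\psi(y)=\int_0^1\big[2sI(N_s=1)-s^2I(N_s=0)-2I(N_s=2)\big]ds.$$

Define $b$ by $2M\bar\Phi(b)=1$. Let $\tilde\gamma$ have density proportional to $e^{b\|y\|_\infty/2}$ with respect to $\gamma$.

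**Lemma 2.** *There are absolute constants $c_0>0$ and $M_0$ such that the following hold for $M\ge M_0$.*

*(a) $|\psi|\le2$, and $\psi$ is $C\sqrt{\log M}$-Lipschitz for $\|\cdot\|_\infty$.*

*(b) $\int\psi\,d\tilde\gamma\ge4c_0$ and $\int\|y\|_\infty^2\,d\tilde\gamma\le C\log M$.*

*(c) If the coordinates of $Y$ in a set $S$ are deterministic and the others are independent $N(\mu_i,1)$, then $E\psi(Y)\le4(|S|+2)/M$.*

*Proof of Lemma 2.* (a) The integrand lies in $[-2,2]$, and $\psi$ is a $C$-Lipschitz function of the three smallest values of $\min(\Gamma_i,1)$. As a function of $y_i$, $\min(\Gamma_i,1)$ has Lipschitz constant $\phi(b)/\bar\Phi(b)\le C\sqrt{\log M}$.

(b) Under $\gamma$, the $\Gamma_i$ are independent and uniform on $[0,M]$. As $M\to\infty$, they converge to a unit Poisson process, and $e^{b(\|y\|_\infty-b)/2}$ converges jointly to $\Gamma_{\min}^{-1/2}$. The bound $\gamma\{b(\|y\|_\infty-b)>x\}\le e^{-x}$ gives uniform integrability and the second assertion.

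In the limit, let $m_j=E(\Gamma_{\min}^{-1/2}\mid N_s=j)$. Then $m_0\le s^{-1/2}$, $m_1=2s^{-1/2}$, and $m_2=\frac83s^{-1/2}$. Hence

$$\int\psi\,d\tilde\gamma\to\frac1{\sqrt\pi}\int_0^1s^2e^{-s}(2m_1-m_0-m_2)\,ds>0.$$

(c) Fix $s$. For $i\notin S$ we have $P(\Gamma_i\le s)\ge s/M$, whatever $\mu_i$ is. So $I(\Gamma_i\le s)$ can be represented as $\max(\xi_i,\xi_i')$, where all these Bernoulli variables are independent and $E\xi_i=s/M$. Given the $\xi_i'$, the count $N_s$ is an integer $r\ge0$ plus a $\mathrm{Bin}(M',s/M)$ variable, with $M-|S|-r\le M'\le M$.

If $r\ge2$, the integrand is nonpositive. If $r\le1$, the binomial is within total variation $(|S|+2)/M$ of a Poisson variable with mean $s$. With that Poisson variable in its place, the integrand has mean zero for both $r=0$ and $r=1$. □

### 3.2 The portfolio

**Theorem 3.** *Let $n\ge2$, $k\ge1$, and $u\ge C\log n$. There are $n$ jointly Gaussian standard variables $X_i$, all within $L^2$ distance $C\sqrt{\log n}/u$ of a common factor $Z_0$, and an event $\mathcal A$ such that every rank-$k$ measure $Q$ satisfies*

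$$P(\mathcal A^c\mid B)\le Cn^{-c/\ell},\qquad Q(\mathcal A)\le Cn^{-c/\ell},\qquad R(Q)\ge cn^{c/\ell}.$$

The obstruction is thus not specific to the variance. With high probability, $o(n^{c/\ell})$ replications all miss $\mathcal A$, even if $Q$ is retuned after each one.

*Proof of Theorem 3.* Let $J=\lfloor c_1\log n/\ell\rfloor$, where $c_1$ is a small absolute constant. If $J=0$, the assertions are trivial. Otherwise put $M=\max(M_0,\lceil(k/J)^2\rceil)$. Since $k/J\le2\ell e^\ell/c_1$, we have $\log(2M)\le\ell/c_1$ for small $c_1$. Thus $(2M)^J\le n$.

Take independent standard factors $Z_0$ and $Y=(Y_1,\dots,Y_J)$, with $Y_j\in\mathbb R^M$. For each choice of indices $i_j$ and signs, create an obligor

$$\frac1\sigma\Big(Z_0+\frac b{2\rho}\sum_{j=1}^J\pm Y_{j,i_j}\Big),\qquad \rho=\frac{\phi(v)}{\bar\Phi(v)},\quad\sigma^2=1+\frac{b^2J}{4\rho^2}.$$

Here $v\ge u$ is chosen, by continuity, so that $v/\sigma=u$. Repeat obligors to reach size $n$. The distance to $Z_0$ is as claimed because $\rho\ge u$ and $b^2J\le C\log n$. Set

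$$\Psi(Y)=\sum_j\psi(Y_j),\qquad\mathcal A=\{\Psi(Y)\ge3c_0J\}.$$

We first treat the conditional law given $B$. With $G=\frac b2\sum_j\|Y_j\|_\infty$, we have $P(B\mid Y)=\bar\Phi(v-G/\rho)$, so

$$e^{G-G^2/(2\rho^2)}\le P(B\mid Y)/\bar\Phi(v)\le e^G.$$

Under $\tilde\gamma^{\otimes J}$, the mean of $G^2$ is at most $C\log^2n$. Jensen's inequality gives $w\ge\frac12\bar\Phi(v)Ee^G$ for $u\ge C\log n$. The law of $Y$ given $B$ is therefore at most $2\tilde\gamma^{\otimes J}$. By Lemma 2(b) and Hoeffding's inequality,

$$P(\mathcal A^c\mid B)\le2e^{-c_0^2J/8}.$$

Next consider one component of $Q$. Since $Y$ is a linear function of $X$, its law is $N(\mu,I-\Delta)$ with $0\preceq\Delta\preceq I$ and $\operatorname{tr}\Delta\le k$. Put $\eta=M^{-1/8}$ and $S=\{i:\Delta_{ii}>\eta^2\}$. Then $|S|\le k/\eta^2\le JM^{3/4}$. Writing subscripts for diagonal blocks padded with zeros, we have

$$\Delta\preceq(1+\eta)\Delta_S+(1+\eta^{-1})\Delta_{S^c}.$$

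Let $\xi$ be an independent centered Gaussian vector with covariance $\eta I_S+(1+\eta^{-1})\Delta_{S^c}$. Its coordinates have variance at most $2\eta$, and $\mathrm{Cov}(Y+\xi)\succeq I_{S^c}$.

Consequently $Y+\xi$ is a mixture of laws $N(\mu',I_{S^c})$. Under each of them the blocks are independent. By Lemma 2(c), the mean of $\Psi$ is at most $12JM^{-1/4}$, which is at most $c_0J$ after enlarging $M_0$. Hence $\Psi(Y+\xi)\ge2c_0J$ has probability at most $e^{-c_0^2J/8}$.

By Lemma 2(a),

$$|\Psi(Y+\xi)-\Psi(Y)|\le C\sqrt{\log M}\sum_j\|\xi_j\|_\infty.$$

The right side is independent of $Y$. Its mean is at most $CJ\sqrt\eta\log M\le c_0J/2$, again for large $M_0$, so it is at most $c_0J$ with probability at least $1/2$. Averaging over components gives $Q(\mathcal A)\le2e^{-c_0^2J/8}$. The bound on $R(Q)$ follows from (3) and $R(Q)\ge1$. □

## 4 A NEARLY MATCHING CHANGE OF MEASURE

The sampler will force one default and then reveal factors one at a time. Its variance depends on the square root of the conditional probability that no earlier obligor has defaulted. We show that, once no influential direction remains, a slight dilation of this convex event raises its probability to that square root, up to a constant. The dilated events are still disjoint, so their probabilities can be added.

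### 4.1 A variance inequality for convex functions

For a $C^2$ function $\chi$, a diagonal matrix $H=\mathrm{diag}(h_i)$, and a symmetric matrix $Y$, recall that

$$\frac{d^2}{ds^2}\operatorname{tr}\chi(H+sY)\Big|_{s=0}=\sum_{i,j}\frac{\chi'(h_i)-\chi'(h_j)}{h_i-h_j}Y_{ij}^2.\tag{4}$$

Divided differences at equal arguments are read as derivatives. Given $L\ge0$, define

$$x(h)=\log(1+e^Lh),\qquad\chi_L(h)=\int_0^hx(s)\,ds.$$

**Lemma 4.** *Let $F$ be convex with 1-Lipschitz gradient. Let $H=\mathrm{diag}(h_i)$ and $(\tau_{ijl})$ be the second and third derivatives of $y\mapsto EF(y+Z)$ at zero, in an orthonormal eigenbasis of $H$. Put $x_i=x(h_i)$ and $\nu_{ij}=(x_i-x_j)/(h_i-h_j)$. For any $p_i\in[0,1]$,*

$$\sum_{i,j,l}\min(p_i,p_j)\,\nu_{ij}\tau_{ijl}^2\le2(L+1)\sum_ip_ih_i,\tag{5}$$

$$\sum_{i,j,l}\big(\max(x_i,x_j)-x_l\big)_+\,\nu_{ij}\tau_{ijl}^2\le12(L+1)\operatorname{tr}H.\tag{6}$$

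*Proof of Lemma 4.* Inequality (5) is a matrix form of the reverse logarithmic Sobolev inequality, and we follow the usual semigroup argument (Bakry, Gentil, and Ledoux 2014). Integrating over level sets, we may assume that $p$ is the indicator of a set $S$.

Let $W$ be a Brownian motion, and let $K_s$ be the $S\times S$ block of $E(\nabla^2F(W_1)\mid W_s)$. For $s<1$, both $K_s$ and its derivatives $\partial_lK_s$ with respect to $W_s$ are martingales. Itô's formula, (4), and Jensen's inequality with Lemma 1(d) give

$$E\operatorname{tr}\chi_L(K_1)-\operatorname{tr}\chi_L(K_0)=\frac12\int_0^1\sum_lE\,\mathcal Q(K_s+e^{-L}I,\partial_lK_s)\,ds\ge\frac12\sum_{i,j\in S}\sum_l\nu_{ij}\tau_{ijl}^2.$$

Since $0\le\chi_L(h)\le(L+1)h$ on $[0,1]$, (5) follows.

For (6), note that $\nu_{ij}$ lies between one half and one times $(1+|x_i-x_j|)e^{L-\max(x_i,x_j)}$. Suppose $x_i\ge\max(x_j,x_l)$. Put $a=x_i-\max(x_j,x_l)$ and $q=|x_j-x_l|$. The differences $x_i-x_j$ and $x_i-x_l$ are $a$ and $a+q$ in some order. Therefore

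$$(x_i-x_l)\nu_{ij}\le(1+a)^2e^{-a}(1+q)e^{L-\max(x_j,x_l)}\le3\nu_{jl}.$$

The coefficient of $\tau_{ijl}^2$ in (6) is thus at most $3(\nu_{il}+\nu_{jl})$. Now use the symmetry of $\tau$ and (5) with $p\equiv1$. □

The next statement is the core lemma.

**Lemma 5.** *Let $F$ be convex on $\mathbb R^m$ with 1-Lipschitz gradient. If $E\nabla^2F(Z)\preceq e^{-L}I$ with $L\ge2$, then*

$$\mathrm{Var}\,\nabla F(Z)\le C\,\frac{(\log L)^9}{L}\,E\operatorname{tr}\nabla^2F(Z).$$

*Proof of Lemma 5.* The Gaussian Poincaré inequality and $(\nabla^2F)^2\preceq\nabla^2F$ give the bound with coefficient one. We may therefore assume that $L$ is large.

*Step 1: the process.* We reveal $Z$ gradually, pausing in directions where the conditional Hessian is large. Starting from $y_0=0$ and $A_0=I$, solve

$$dy_t=A_tU_t^{1/2}dW_t,\qquad dA_t=-\tfrac12A_tU_t\,dt,\qquad U_t=p(H_t),$$

where $H_t=A_t^{\top}E_Z[\nabla^2F(y_t+A_tZ)]A_t$. The function $p$ takes values in $[0,1]$, has a Lipschitz square root, and is changed at finitely many deterministic times. The coefficients are locally Lipschitz for invertible $A_t$. Moreover, $\|A_t\|\le1$ and $\|A_t^{-1}\|^2\le e^t$, so the solution exists for all time.

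Since $d(A_tA_t^\top)=-d\langle y\rangle_t$, the heat equation shows that $E_Z\varphi(y_t+A_tZ)$ is a martingale for every $\varphi$ of polynomial growth. In particular, $y_t+A_tZ$ is standard Gaussian.

Let $\tau$ be the tensor of Lemma 4 for the function $z\mapsto F(y_t+A_tz)$. The matrix $H_t$ has drift $-U_tH_t$ and martingale part $\sum_l\tau_{\cdot\cdot l}(U_t^{1/2}dW_t)_l$. Thus

$$\frac d{dt}E\operatorname{tr}H_t=-E\operatorname{tr}(U_tH_t).\tag{7}$$

For nondecreasing $\chi\in C^2$, (4) gives, with $p_l=p(h_l)$,

$$\frac d{dt}E\operatorname{tr}\chi(H_t)\le\frac12E\sum_{i,j,l}p_l\frac{\chi'(h_i)-\chi'(h_j)}{h_i-h_j}\tau_{ijl}^2.\tag{8}$$

The martingale $E_Z\nabla F(y_t+A_tZ)$ has diffusion matrix $A_t^{-\top}H_tU_t^{1/2}$. By the Poincaré inequality, the conditional variance left at time $t$ is at most $\operatorname{tr}H_t$. Hence

$$\mathrm{Var}\,\nabla F(Z)\le e^t\int_0^tE\operatorname{tr}(U_sH_s^2)\,ds+E\operatorname{tr}H_t.\tag{9}$$

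*Step 2: one stage.* Put $\eta=1/\log L$ and $L_r=(1-\eta)^rL$. Let $r_*$ be the first index with $L_{r_*}<\eta^{-9}$. Then $r_*\le\eta^{-2}$. At the start of stage $r$, write

$$M_r=E\operatorname{tr}H,\qquad O_r=E\operatorname{tr}(H-e^{-L_r}I)_+.$$

By assumption, $O_0=0$.

During stage $r<r_*$, use the scale $x(h)=\log(1+e^{L_r}h)$, and set $G=\eta^2L_r$ and $a=\eta L_r-3G$. Let $\sqrt p$ equal one for $x\le a$, vanish for $x\ge a+G$, and be linear in $x$ in between. By (7), within time $1/\eta$ there is a deterministic instant at which $E\operatorname{tr}(UH)\le\eta M_r$. End the stage at that instant.

Because $p$ is nonincreasing and $2/G$-Lipschitz in $x$,

$$p_l\le\min(p_i,p_j)+\frac2G\big(\max(x_i,x_j)-x_l\big)_+.$$

By (5)–(8), the increase of $E\operatorname{tr}\chi_{L_r}(H)$ during the stage is at most

$$(L_r+1)(M_r-M_{r+1})+C\eta^{-3}M_r.$$

For $h\in[0,1]$, we also have

$$(a-1)h(1-p(h))\le\chi_{L_r}(h)\le h+(L_r+1)(h-e^{-L_r})_+,$$

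where the first inequality uses $\chi_{L_r}(h)\ge h(x(h)-1)$. Apply the lower bound at the end of the stage and the upper bound at its start. This gives

$$(a-1)(M_{r+1}-\eta M_r)\le(L_r+1)(M_r-M_{r+1}+O_r)+C\eta^{-3}M_r.$$

Since $L_r+a=L_r(1+\eta-3\eta^2)$ and $L_r\ge\eta^{-9}$,

$$M_{r+1}\le(1-\eta+C\eta^2)M_r+O_r.\tag{10}$$

To control $O_r$, choose $\chi$ with $\chi(0)=0$ as follows. As a function of $x$, its derivative $\chi'$ is zero below $a+2G$, one above $a+3G$, and rises smoothly in between with slope at most $2/G$. Then

$$(h-e^{-L_{r+1}})_+\le\chi(h)\le(h-e^{-L_r})_+.$$

A nonzero term of (8) has $x_l\le a+G$ and $\max(x_i,x_j)\ge a+2G$. Its coefficient is therefore at most $2G^{-2}(\max(x_i,x_j)-x_l)_+\nu_{ij}$. By (6),

$$O_{r+1}\le O_r+C\eta^{-5}M_r/L_r.\tag{11}$$

*Step 3: iteration.* Let $z_r=\max_{i\le r}M_i/L_i$. By (11), $O_r\le C\eta^{-7}z_r$. Then (10) and $L_r\ge\eta^{-9}$ give $z_{r+1}\le(1+C\eta^2)z_r$. Since $r_*\le\eta^{-2}$, we obtain $z_{r_*}\le Cz_0$, and so

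$$M_{r_*}\le C\eta^{-9}M_0/L.$$

The total time is at most $\eta^{-3}$, and in every stage $p(h)=0$ for $h>e^{-L_{r_*}}$. By (7), the first term of (9) is at most $\exp(\eta^{-3}-\eta^{-9}/2)M_0\le M_0/L$. The lemma follows from (9). □

### 4.2 Dilations and sections of convex sets

For a nonempty closed convex set $K$ with nearest-point projection $\pi_K$, put

$$g_K(z)=z-\pi_K(z),\qquad D(K)=E|g_K(Z)|^2,\qquad\lambda(K)=-\log\gamma(K).$$

Set $D(\emptyset)=\infty$. The convex function $F_K=|g_K|^2/2$ has the 1-Lipschitz gradient $g_K$. Lemma 1(a), applied to $\gamma(\cdot\mid K)$, gives

$$D(K)\le2\lambda(K).\tag{12}$$

Call $K$ *$\varepsilon$-regular* if $E\langle v,g_K(Z)\rangle^2\le\varepsilon$ for every unit vector $v$. By Gaussian integration by parts and the Cauchy–Schwarz inequality, such a set satisfies

$$|Eg_K(Z)|^2\le\varepsilon,\qquad E\nabla^2F_K(Z)\preceq\sqrt\varepsilon\,I.\tag{13}$$

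**Lemma 6.** *If $K$ is $1/16$-regular, then $\lambda((1+\delta)K)\le29D(K)/\delta$ for every $\delta>0$.*

*Proof of Lemma 6.* First, $K$ contains the unit ball. Otherwise $\langle v,g_K(z)\rangle\ge\langle v,z\rangle-1$ for some unit vector $v$, whereas $E(\langle v,Z\rangle-1)_+^2>0.07$.

Let $\pi_s$ be the projection onto $(1+\delta s)K$, and put

$$S(z)=\int_0^\infty e^{-s}\pi_s(z)\,ds.$$

This map is Lipschitz, takes values in $(1+\delta)K$, and satisfies $|S(z)|\le|z|$. It is injective because each $\pi_s$ is monotone and, for large $s$, fixes any two given points.

For almost every $z$, let $N_t=\int_t^\infty e^{t-s}\nabla\pi_s(z)\,ds$. Then $0\prec N_t\preceq I$, $N_0=\nabla S(z)$, and $N_t=I$ for large $t$. Also,

$$\frac d{dt}\log\det N_t=\operatorname{tr}(I-N_t^{-1}\nabla\pi_t)\le\operatorname{tr}(I-\nabla\pi_t).$$

By change of variables, $\gamma((1+\delta)K)\ge E\det\nabla S(Z)$. Jensen's inequality and Gaussian integration by parts now give

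$$\lambda((1+\delta)K)\le\frac1\delta\int_1^\infty E\langle Z,g_{sK}(Z)\rangle\,ds=\frac1{2\delta}\Big[D(K)+3\int_1^\infty D(sK)\,ds\Big].\tag{14}$$

For the equality, use $\langle z,g_{sK}(z)\rangle=-s^3\frac d{ds}F_K(z/s)$ and integrate by parts in $s$.

It remains to bound the last integral. By (13), $\Lambda=I-E\nabla^2F_K(Z)\succeq I/2$. Write

$$\pi_K(Z)=\Lambda Z-Eg_K(Z)-\tilde g(Z),$$

where $\tilde g$ is the part of $g_K$ of Hermite degree at least two. For $s\ge2$, couple $Z$ with a standard Gaussian $Z'$ so that $(Z,Z')$ is jointly Gaussian and $E(Z\mid Z')=\Lambda^{-1}Z'/s$. Conditioning on $Z'$ contracts the $j$-th Hermite space by a factor at most $(2/s)^j$.

By convexity, $E(\pi_K(Z)\mid Z')\in K$. Since $K$ contains the unit ball, $Z'/s-E(\tilde g(Z)\mid Z')\in2K$. Therefore

$$D(2sK)\le s^2(2/s)^4D(K).$$

Together with $D(sK)\le D(K)$ on $[1,4]$, this gives $\int_1^\infty D(sK)\,ds\le19D(K)$. Substitute in (14). □

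For large $\ell$, we now fix

$$\varepsilon=e^{-\ell/2},\quad\delta=\frac{C_1(\log\ell)^9}\ell,\quad\theta=1+\delta,\quad r=\Big\lceil\log_2\frac{116}\delta\Big\rceil,\quad\Theta=\theta^{r+1},\tag{15}$$

where $C_1$ is a sufficiently large absolute constant. Then $\Theta-1\le C(\log\ell)^{10}/\ell\le1$.

**Lemma 7.** *Let $\ell$ be sufficiently large. If $\theta K,\dots,\theta^rK$ are all $\varepsilon$-regular, then $\sqrt{\gamma(K)}\le e\,\gamma(\Theta K)$.*

*Proof of Lemma 7.* Write $F_j=F_{\theta^jK}$ and $D_j=D(\theta^jK)$. By convexity and $F_j(\theta z)=\theta^2F_{j-1}(z)$,

$$E\operatorname{tr}\nabla^2F_j(Z)=E\langle Z,\nabla F_j(Z)\rangle\le\frac{EF_j(\theta Z)}\delta\le\frac{2D_{j-1}}\delta.$$

By (13), Lemma 5 applies to $F_j$ with $L=\ell/4$. For large $C_1$, it yields $D_j\le D_{j-1}/2+\varepsilon$. By (12), $D_r\le2^{1-r}\lambda(K)+2\varepsilon$. Lemma 6, applied to $\theta^rK$, gives $\lambda(\Theta K)\le\lambda(K)/2+1$. □

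For a unit vector $v$, denote the sections of $K$ by $K^y=\{z\in v^\perp:z+yv\in K\}$.

**Lemma 8.** *Let $K$ be nonempty, closed, and convex. Let $s\ge1$, $p=s^{-2}$, and $Y\sim N(0,1)$. Then $\gamma(K)\le\gamma(sK)^p$, and*

$$E\,\gamma(sK^Y)^p\le\gamma(sK)^p,\tag{16}$$

$$E\,e^{-pD(sK^Y)/4}\le\exp\Big(-\frac p4D(sK)-\frac p8E\langle v,g_{sK}(Z)\rangle^2\Big).\tag{17}$$

*Proof of Lemma 8.* We first show that every bounded log-concave function $h$ satisfies

$$E\,h(Z)^p\le\big(E\,h(Z/s)\big)^p.\tag{18}$$

We may take $h$ upper semicontinuous and nonzero. Let $z_0$ maximize $h(z)^pe^{-|z|^2/2}$, and write $h(z_0+z)=h(z_0)e^{\langle z_0,z\rangle/p}h_0(z)$. The concave function $\log h_0$ vanishes at zero and is at most $|z|^2/(2p)$, so it is nonpositive. Concavity then gives $h_0(z/s)\ge h_0(z)$. After translating by $z_0$ and cancelling $h(z_0)^pe^{-|z_0|^2/2}$, (18) becomes $Eh_0(Z)^p\le(Eh_0(Z/s))^p$, which follows from Jensen's inequality.

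Taking $h=I_K$ gives the first assertion. Next, $sK^{y/s}=(sK)^y$. The function $y\mapsto\gamma(sK^y)$ is log-concave by Lemma 1(c), so (18) gives (16). The function $y\mapsto D(sK^y)$ is convex, so (18) reduces (17) to the case $s=1$.

In that case, let $\mu$ have density proportional to $e^{-D(K^y)/4}\phi(y)$. If this vanishes almost everywhere, there is nothing to prove. Couple $Y'\sim\mu$ with $Y$ as in Lemma 1(a). Then

$$-4\log Ee^{-D(K^Y)/4}=ED(K^{Y'})+4\,\mathrm{KL}(\mu\|\gamma)\ge E\big[D(K^{Y'})+2(Y-Y')^2\big].$$

Let $Z'$ be an independent standard vector in $v^\perp$. Put $z=Yv+Z'$ and $z'=Y'v+\pi_{K^{Y'}}(Z')\in K$. The last expectation is the mean of

$$|z-z'|^2+\langle v,z-z'\rangle^2\ge|g_K(z)|^2+|\pi_K(z)-z'|^2+\langle v,z-z'\rangle^2\ge|g_K(z)|^2+\tfrac12\langle v,g_K(z)\rangle^2.$$

Since $z$ is standard Gaussian, (17) follows. □

### 4.3 The change of measure and its efficiency

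**Theorem 9.** *For every Gaussian portfolio with $n\ge2$ and $w>0$, and every $k\ge1$, there is a rank-$k$ change of measure with*

$$R(Q)\le Cn^{C(\log\ell)^{10}/\ell}.$$

*Proof of Theorem 9.* For bounded $\ell$, the Karp–Luby measure suffices. For $w\ge1/2$, take $Q=P$. Otherwise adopt the parameters (15). After discarding deterministic obligors, write the default events as $B_i=\{\langle v_i,Z\rangle>b_i\}$ with $|v_i|=1$. The sets $\mathcal C_i=B_i\setminus\bigcup_{j<i}B_j$ partition $B$.

For each $i$, define an exploration of $Z$ under $P$ by the following steps.

1. Reveal $\langle v_i,Z\rangle$.
2. Let $K$ be the section of $\bigcap_{j<i}B_j^c$ at the revealed values, viewed as a subset of the unrevealed subspace. Stop if $K$ is empty, if $\theta K,\dots,\theta^rK$ are all $\varepsilon$-regular, or if $k$ coordinates have been revealed.
3. Otherwise, reveal the coordinate along a unit vector that violates the regularity of some $\theta^jK$, and return to step 2.

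The vector in step 3 can be chosen measurably from the normalized projections of a fixed countable dense set. Given the history, the unrevealed part of $Z$ is standard Gaussian.

Let $\alpha_i$ be the final value of $\gamma(K)$. It is the conditional probability of no earlier default. Define

$$q=\sum_iI_{B_i}\sqrt{\alpha_i},\qquad\frac{dQ}{dP}=\frac q{Eq}.$$

The $i$-th summand depends only on the $i$-th exploration, so $Q$ has rank $k$. Almost surely on $\mathcal C_i$ we have $q\ge\sqrt{\alpha_i}>0$. Conditioning on each exploration gives

$$E(I_B/q)\le\sum_iE\big(I_{\mathcal C_i}/\sqrt{\alpha_i}\big)=Eq.$$

Therefore

$$R(Q)\le(Eq/w)^2.\tag{19}$$

We now bound $Eq$. Along an exploration, $\gamma(\Theta K)^{1/\Theta^2}$ is a supermartingale by (16). Consider also

$$\Omega(K)=\exp\Big(-\frac1{4r}\sum_{j=1}^r\theta^{-2j}D(\theta^jK)\Big).$$

By (12) and the first assertion of Lemma 8, $\sqrt{\gamma(K)}\le\Omega(K)\le1$. By (17) and Hölder's inequality, each use of step 3 multiplies $\Omega$ by at most $e^{-\varepsilon/(32r)}$ in conditional expectation. Explorations that reveal $k$ coordinates thus contribute at most $e^{-\varepsilon(k-1)/(32r)}$ to the conditional mean of $\sqrt{\alpha_i}$ given step 1. For large $\ell$ this is at most $1/n$, since $k=(e^\ell-16)\log n$.

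Every other exploration ends with an empty set or with a set to which Lemma 7 applies. Let $K_{i,x}$ be the section after step 1 when $\langle v_i,Z\rangle=x$, and put $\zeta=\Theta^2-1$. Optional stopping gives

$$E\big(\sqrt{\alpha_i}\mid\langle v_i,Z\rangle=x\big)\le\frac1n+e\,\gamma(\Theta K_{i,x})^{1/\Theta^2}\le\frac4n+e\,n^\zeta\gamma(\Theta K_{i,x}).$$

The last step uses $t^{1/\Theta^2}\le n^{-1}+n^\zeta t$ for $t\ge0$. Since $P(B_i)\le w$,

$$Eq\le4w+e\,n^\zeta\sum_i\int_{b_i}^\infty\phi(x)\gamma(\Theta K_{i,x})\,dx.\tag{20}$$

Write $w=\bar\Phi(b_*)$, so that $0<b_*\le\min_ib_i$. Put $x_*=(b_*^2+2\log n)^{1/2}$. The range $x>x_*$ contributes at most $n\bar\Phi(x_*)\le w$ to the sum in (20).

For $0\le x\le x_*$, we have $\phi(x)\le e^{\zeta x_*^2/2}\Theta\phi(\Theta x)$. Moreover,

$$\sum_i\int_{b_i}^\infty\Theta\phi(\Theta x)\gamma(\Theta K_{i,x})\,dx=\sum_i\gamma(\Theta\mathcal C_i)=\gamma(\Theta B).$$

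The convex set $B^c$ contains the centered ball of radius $b_*$, so $\Theta B^c$ contains the $(\Theta-1)b_*$-neighborhood of $B^c$. By Lemma 1(b),

$$\gamma(\Theta B)\le\bar\Phi(\Theta b_*)\le we^{-\zeta b_*^2/2}.$$

The sum in (20) is therefore at most $(1+n^\zeta)w$. Hence $Eq\le Cn^{2\zeta}w$, and (19) gives $R(Q)\le Cn^{4\zeta}$. Finally, $\zeta\le C(\log\ell)^{10}/\ell$ by (15). □

Theorems 3 and 9 together prove (2).

## 5 APPLICATION TO HÖLDER RANDOM FIELDS

In this section $B=\{\sup_Tf>u\}$ and $w(u)=P(B)$.

**Corollary 10.** *Let $f$ be a continuous, nondeterministic Gaussian field satisfying (1) on a compact set $T\subset\mathbb R^d$. If $k(u)/\log u\to\infty$, there are rank-$k(u)$ measures $Q_u$ with $R(Q_u)=u^{o(1)}$.*

*Proof of Corollary 10.* Take a $u^{-4/\beta}$-net of $T$ with $O(u^{4d/\beta})$ points. Let $B'$ be the event that $f$ exceeds $u-1/u$ on the net. Dudley's bound and the Borell–TIS inequality (Adler and Taylor 2007), applied to the increments of $f$, give $P(B\setminus B')\le e^{-u^5}\le w(u)^2$ for large $u$.

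The function $\bar\Phi^{-1}(w(u))$ is concave (Ehrhard 1983). For large $u$ it therefore has bounded slope and is $O(u)$. It follows that $P(B')\le w(u-1/u)=O(w(u))$.

Let $Q'$ be the measure of Theorem 9 for $B'$, extended to the field by the nominal conditional law. For $Q_u=(Q'+P)/2$,

$$R(Q_u)\le2R(Q')P(B')^2/w(u)^2+2=u^{o(1)}.\qquad\square$$

**Example 11.** *For every $d\ge1$ and $\beta\in(0,1]$, there is a continuous centered Gaussian field on $[0,1]^d$ that satisfies (1), has variances in $[1/2,1]$, and has the following property. For every integer $A\ge1$ and all measures $Q_u$ of rank at most $A\log u$,*

$$\limsup_{u\to\infty}\frac{\log R(Q_u)}{\log u}\ge\frac{c\,d}{\beta\log(16+A)}.$$

To construct the field, let $(A_j)$ take each positive integer value infinitely often, and let $u_j$ increase rapidly. Apply Theorem 3 with

$$n_j=\lfloor u_j^{d/(2\beta)}\rfloor,\qquad k_j=\lceil A_j\log u_j\rceil,$$

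and level $u_j$. Use the same $Z_0$ for all $j$ and otherwise independent factors. Multiply the $j$-th portfolio by $s_j=1-u_j^{-2}$, and call its variables $X^{(j)}_i$. Its default event $B^{(j)}$ now corresponds to the level $v_j=u_j-1/u_j$.

In the cube $(2^{-j},2^{1-j})^d$, place $n_j$ disjoint balls with radius of order $2^{-j}n_j^{-1/d}$. On the $i$-th ball, interpolate linearly in the radius between $X^{(j)}_i$ at the center and $Z_0$ on the boundary. Put $f=Z_0$ elsewhere.

We have $\|X^{(j)}_i-Z_0\|_2\le C\sqrt{\log n_j}/u_j$. For sufficiently rapid growth of $u_j$, this gives (1) and the variance bounds. It also gives $\max_i|X^{(j)}_i-Z_0|\to0$ almost surely, so $f$ is continuous.

We may also require, when choosing $u_j$, that

$$\sum_{l<j}n_l\bar\Phi(v_j/s_l)\le\bar\Phi(u_j),\qquad P\Big(\max_i|X^{(j)}_i-Z_0|>\frac1{u_{j-1}}\Big)\le2^{-j}\bar\Phi(u_{j-1}).$$

The first condition controls the earlier portfolios at level $v_j$, and the second controls the later ones. Since $P(B^{(j)})\ge\bar\Phi(u_j)$,

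$$w(v_j)\le P(B^{(j)})+\bar\Phi(u_j-2/u_j)+2\bar\Phi(u_j)\le CP(B^{(j)}).$$

For large $j$, the event $\mathcal A$ of Theorem 3 thus has conditional probability at least $c$ given $\{\sup f>v_j\}$. Along the indices with $A_j=A$, we have $k_j/\log n_j\le3A$ for large $j$, and (3) gives the claimed bound. □

Keeping only the first $j$ portfolios leaves the bound at level $v_j$ intact. These truncated fields have finite expansions and satisfy Conditions 1 and 2 of Blanchet, Liu, and Yang (2010), with Hölder and variance constants independent of $j$.
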